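# Two Medoids Memorize: How Long Coresets Can Delay Overfitting to Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

CRUST trains a network on $k$ weighted medoids of its $n$ last-layer gradients and reselects them at every iteration, with the aim of keeping noisy labels from being fitted. We ask how long this selection can postpone memorization. For overparameterized linear models, and for networks whose Jacobian varies slowly, we prove that every $k\ge 2$ leads to a perfect fit of the observed labels at a linear rate. With $d$ outputs, the largest possible slowdown relative to full gradient descent is $\Theta_d(1+n/k^{2+2/d})$. For scalar outputs the threshold is therefore $k\approx n^{1/4}$. Well above it, and with small steps, the two methods have asymptotically equal memorization times on every instance of the linear problem. The main tool is a sharp inequality between the second moment of an arbitrary point set and that of its greedy or optimal medoids.

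## 1 Introduction

An overparameterized model trained for long enough fits its labels, including the wrong ones. Early stopping can provably avoid this on clusterable data [9]. A more ambitious remedy is to choose the training examples so that the wrong labels are never fitted.

Mirzasoleiman, Cao and Leskovec [13] proposed such a method, CRUST. It clusters the per-example gradients and takes a step on the medoids, weighted by cluster size. The motivation is that clean gradients gather together while noisy ones scatter, so that medoids should be clean. Their theorem assumes that few selected labels are wrong, and its proof follows training for a bounded number of iterations. It leaves open what happens to the unselected examples as training continues. Can the medoids keep avoiding a mislabeled point, and if not, for how long?

We answer this question up to a constant depending only on the output dimension $d$. A badly fitted example can escape selection only if the medoids are needed elsewhere, and in that case the medoids themselves carry a substantial loss. We show that they always carry a fraction $\Omega_d(\min\{1,k^{2+2/d}/n\})$ of the total loss. The fraction tends to one, uniformly over all point sets, when $k\gg n^{d/(2d+2)}$.

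It follows that two medoids suffice to memorize every label, in a time at most $O_d(1+n/k^{2+2/d})$ times that of gradient descent. We also construct a model on which training cycles through coresets and attains this delay. At the size $k=n/2$ used in the experiments of [13], the delay for small steps is $1+o(1)$ for fixed $d$, and at most $9+o(1)$ in any dimension.

## 2 Additional Related Work

Medoids of gradients were analyzed as training coresets in CRAIG [12], which proves convergence to a neighborhood of the optimum. AdaCore [16] and the recent GhostMatch [17] give linear rates under Polyak–Łojasiewicz conditions, with an additive term governed by the gradient approximation error. CREST [18] requires that error to be small. Our bounds, which are for models that can interpolate, have no such term or hypothesis. They apply even to $k=2$, where the coreset gradient may be far from the full gradient.

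Zhai et al. [19] showed that any reweighting that drives the loss of a linear model to zero reaches the same interpolator as gradient descent. They prove that the loss vanishes when all weights converge to positive limits. Coresets violate this assumption, since $n-k$ weights are zero at every step. Chen et al. [1] observed that facility location favors noisy examples because a selected point covers itself. We start from the same effect.

Our geometric tools come from vector quantization. Lemma A.1 is a form of Pierce's lemma [3], and Lemma A.3 is a discrete relative of the micro–macro inequalities used to study distortion mismatch [2, 4, 11]. Those works bound the quadratic error of an $L^1$ quantizer under additional integrability conditions on the distribution. Training can produce arbitrary residuals, so we need a bound for all $n$-point sets in terms of the second moment of the *selected* points. This is where the threshold in $k$ arises. For networks we adapt the distance-to-solutions argument of [7] and the path-length argument of [15].

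## 3 Problem Setting: Training on Reselected Medoids

Let $(x_i,y_i)$, $i\in V=[n]$, be a dataset with arbitrary observed labels $y_i\in\mathbb R^d$. The theory in [13] has $d=1$. For parameters $W\in\mathbb R^m$, let $r_i=f(W,x_i)-y_i$, with Jacobian $J_i\in\mathbb R^{d\times m}$. We stack these into $r$ and $J$. The loss is $\mathcal L=\frac12\|r\|^2$, and all vector norms are Euclidean.

The gradient of the loss with respect to the $i$-th output is $r_i$. The last-layer selection objective of CRUST is therefore

$$\mathrm{cost}(S)=\sum_{i\in V}\min_{j\in S}\|r_i-r_j\|.$$

A *medoid set* is a set $S$ of $k$ indices that either minimizes this cost or is built greedily. The greedy rule starts from the best singleton and repeatedly adds the index that lowers the cost most. Assign each $i$ to a nearest medoid $\pi(i)$, with $\pi(j)=j$ on $S$, and let $w_j=|\pi^{-1}(j)|$. Ties are arbitrary unless stated otherwise. *Medoid descent* selects a new set at every iteration and updates

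$$W^{\tau+1}=W^\tau-\eta\,J(W^\tau)^\top D^\tau r^\tau,\qquad D^\tau=\mathrm{diag}(w^\tau)\otimes I_d. \tag{1}$$

Gradient descent is the case $D^\tau=I$.

We assume $0<\eta\le1/\beta^2$, where $\beta$ bounds $\|J\|$ and the weighted Jacobian norms $\|(D^\tau)^{1/2}J(W^\tau)\|$ in the region considered. The choice $\beta=\sqrt n\,\sup_{i,W}\|J_i(W)\|$ always qualifies.

For $r^0\neq0$, define the *memorization time*

$$T=\sum_{\tau\ge0}\frac{\mathcal L(W^\tau)}{\mathcal L(W^0)}.$$

The loss here includes all $n$ examples, so $T$ is infinite if even one residual stays away from zero. We write $T_{\rm GD}$ for the same quantity under gradient descent with the same $W^0$ and $\eta$. The *delay* is $T/T_{\rm GD}$.

With $k=1$ the delay can be infinite. If more than half of the residuals vanish, the medoid has zero residual and training stops. From now on $2\le k\le n$.

## 4 Our Results: Memorization and Its Delay

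We first bound the loss that a medoid set can hide. We then apply the bound to training, and to the remaining components of CRUST. All proofs are in the Appendix.

### 4.1 Bounding the Loss That Medoids Can Hide

**Theorem 4.1.** *Let $S$ be a medoid set of arbitrary points $r_1,\dots,r_n\in\mathbb R^d$. Put $E=\sum_{j\in S}w_j\|r_j\|^2$ and $\chi=n/k^{2+2/d}$. Then*

$$\|r\|^2/\Delta\;\le\;E\;\le\;\Delta'\|r\|^2, \tag{2}$$

*where, for a constant $C_d$ depending only on $d$,*

$$\Delta=\min\Big\{1+C_d\big(\chi^{\frac1{d+2}}+\chi\big),\ \Big(1+\frac{\sqrt{2n(n-k)}}{k-1}\Big)^2\Big\},\qquad \Delta'=\min\Big\{1+C_d\chi^{\frac1{d+2}},\ 25\Big\}.$$

To see where $\chi$ comes from, place $k$ groups of about $n/k$ points on a grid near the origin, and one outlier at distance $1$. If the grid spacing is a large enough multiple of $k/n$, every group is worth more to the objective than the outlier. The grid has radius of order $k^{1+1/d}/n$, so its total loss is only of order $1/\chi$. The theorem says that no arrangement hides loss more effectively, up to a constant.

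### 4.2 Memorizing with Two Medoids

**Theorem 4.2.** *Suppose that $f$ is affine in $W$ and $JJ^\top\succeq\alpha^2I$ with $\alpha>0$. Medoid descent converges to $W^*=W^0-J^\dagger r^0$, the interpolator found by gradient descent. With $\kappa=1-\eta\beta^2/2$,*

$$\|W^\tau-W^*\|^2\le\Big(1-\frac{2\kappa\eta\alpha^2}{\Delta}\Big)^\tau\|W^0-W^*\|^2,\qquad \frac{\kappa}{\Delta'}\le\frac{T}{T_{\rm GD}}\le\frac{\Delta}{\kappa}.$$

*Moreover, the accumulated weighted residual $\sum_\tau w_i^\tau r_i^\tau$ of each example is exactly the same as under gradient descent.*

The delay bounds do not involve $\alpha$, so they hold however close the Jacobian is to having low rank. If $\chi\to0$ and $\eta\beta^2\to0$ with $d$ fixed, the delay tends to $1$ uniformly over features, labels and initializations. The last assertion says that selection changes when a mislabeled example contributes, but leaves its total contribution unchanged.

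The upper bound extends to nonlinear networks.

**Theorem 4.3.** *Let $\rho=\|r^0\|/\alpha$. Suppose that on the ball of radius $6\beta\sqrt\Delta\,\rho/\alpha$ around $W^0$ we have $JJ^\top\succeq\alpha^2I$, and that each $J_i$ is $L$-Lipschitz there. If $\xi=L\rho\sqrt{n\Delta}/\alpha\le1/2$, then medoid descent converges to a network that fits every observed label, and*

$$\|r^\tau\|\le\beta\rho\Big(1-\frac{\eta\alpha^2}{2\Delta}\Big)^{\tau/2},\qquad \frac{T}{T_{\rm GD}}\le\Delta\,\frac{2+4\xi}{2-\xi-\eta\beta^2}.$$

These are the usual hypotheses of the wide-network regime. For smooth activations and a linear output layer, $L$ tends to zero on any fixed ball as the width grows [8].

### 4.3 Adding the Other Components of CRUST

The algorithm in [13] also selects within predicted classes and applies mixup [20], and its derivation starts from full gradients. None of these variants prevents memorization. Neither does the cross-entropy loss.

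**Corollary 4.4.**

1. *Class-wise selection. Partition the data arbitrarily at each step, and take $k_c\ge\min\{2,n_c\}$ medoids from a part of size $n_c$. Theorems 4.2 and 4.3 hold with the largest values of $\Delta,\Delta'$ among the parts that occur, where singletons have value $1$.*
2. *Full gradients. Select medoids of the vectors $J_i^\top r_i$, and suppose that all singular values of all $J_i$ lie in $[a,b]$ with $a>0$. The convergence statements and upper bounds hold with $\Delta=(b/a)^2\big(1+\sqrt{2n(n-k)}/(k-1)\big)^2$.*
3. *Mixup. In Theorem 4.2, let $f(W,x)=Wx$ and $\eta\le1/(n\max_i\|x_i\|^2)$. Mix each medoid with a uniformly random other member of its cluster, if there is one, using a $\mathrm{Beta}(a,a)$ coefficient. Then $\mathbb E\|W^\tau-W^*\|^2\le\big(1-\frac{\eta\alpha^2}{4a+2}\big)^\tau\|W^0-W^*\|^2$.*
4. *Cross-entropy. Train logits $J_iW$, with $JJ^\top\succeq\alpha^2I$ and $W^0=0$, on medoids of $\mathrm{softmax}(J_iW)-y_i$ for one-hot $y_i$. In $M$ steps, the number of pairs $(\tau,i)$ at which the prediction differs from the observed label is at most $4\Delta\big(2+n\log^2(ndM)/(\eta\alpha^2)\big)$.*

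## 5 A Matching Example

The grid in Section 4.1 hides an outlier for one iteration. This does not yet give a long delay, because training shrinks the grid and exposes the outlier. To sustain the effect we use two mislabeled examples of opposite signs. When one is selected, its update inflates the grid and reverses its orientation. Both examples then stay hidden for at least order $\chi$ iterations, after which the other one is selected.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. For all $d\ge1$, $k\ge2$ and $n\ge Ck^{2+2/d}$, there is an instance of Theorem 4.2, with two corrupted labels and $\eta=1/(2\beta^2)$, on which*

$$T\ge c\,\frac{n}{k^{2+2/d}}\,T_{\rm GD}.$$

*The corruptions have norm $1$, and both corrupted examples keep residuals of norm at least $1/2$ for the first $c\chi T_{\rm GD}$ iterations. This holds for greedy and for optimal medoids, with ties broken toward smaller indices.*

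When $\chi<C$, Theorem 4.2 already gives $T/T_{\rm GD}\ge1/50$. Over all instances of that theorem we therefore have

$$\sup\frac{T}{T_{\rm GD}}=\Theta_d\Big(1+\frac{n}{k^{2+2/d}}\Big)\qquad(2\le k\le n).$$

In the scalar setting of [13], this is $\Theta(1+n/k^4)$.

## 6 Conclusion

In the models studied here, reselected medoids fit every noisy label as soon as $k\ge2$. They can postpone this by an unbounded factor precisely when $k\ll n^{d/(2d+2)}$, a size below $\sqrt n$ for every $d$. Our example uses a step size of order $1/\|J\|^2$, and we do not know whether much smaller steps allow the same delay. The results concern the training loss. They do not address test accuracy under early stopping, or networks whose features change substantially, and the empirical gains in [13] may come from those effects.

## Broader Impact

This work is theoretical. It suggests that a method based on medoid selection needs a separate safeguard against label noise, such as a stopping rule or regularization.

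## Appendix A: Proofs for Theorems

### A.1 Proof of Theorem 4.1

For a nonempty index set $U$, write $\mathrm{dist}(v,U)=\min_{j\in U}\|v-r_j\|$ and

$$\mathrm{gain}(x\mid U)=\mathrm{cost}(U)-\mathrm{cost}(U\cup\{x\})=\sum_i\big(\mathrm{dist}(r_i,U)-\|r_i-r_x\|\big)_+.$$

Gains do not increase as $U$ grows. Put

$$\gamma=\max_{x\in V}\mathrm{gain}(x\mid S),\qquad\delta_i=\mathrm{dist}(r_i,S),\qquad Q=\sum_i\delta_i^2.$$

Since a point covers itself, $\delta_i\le\gamma$. The triangle inequality gives

$$\big|\|r\|-\sqrt E\big|\le\sqrt Q, \tag{3}$$

$$\mathrm{cost}(U)-\mathrm{cost}(S)\le\sum_{j\in S}w_j\,\mathrm{dist}(r_j,U). \tag{4}$$

We also use the volume bound [10]: a set with pairwise distances greater than $t$ in a ball of radius $R$ has at most $(1+2R/t)^d$ points. The plan is to bound $\gamma$ by $E$, and then $Q$ by $\gamma$.

**Lemma A.1.** *For each integer $p\ge1$ there is a nonempty $U_p\subseteq S$ with $|U_p|\le p$ and*

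$$\mathrm{cost}(U_p)-\mathrm{cost}(S)\le P_p:=60\sqrt{nE}\,p^{-1/d}.$$

*Proof.* If $E=0$, any singleton works. Otherwise rescale so that $E=n$, and put $\epsilon=6p^{-1/d}$. Let $A_0$ be the medoids of norm at most $1$, which is a nonempty set. For $l\ge1$, let $A_l$ be those of norm in $(2^{l-1},2^l]$.

If $\epsilon>1$, one point of $A_0$ makes the right side of (4) at most $2n\le10\epsilon n=P_p$.

If $\epsilon\le1$, then for each $l$ with $\epsilon2^l\le1$ take a maximal subset of $A_l$ with pairwise distances greater than $\epsilon4^l$. The union $U_p$ of these subsets has size at most $\sum_l(3/(\epsilon2^l))^d\le2(3/\epsilon)^d\le p$. Every $j\in A_l$ satisfies

$$\mathrm{dist}(r_j,U_p)\le2\epsilon4^l\le2\epsilon(1+4\|r_j\|^2).$$

For the shells with $\epsilon2^l>1$, this follows by using a point of $U_p\cap A_0$. Summing in (4) gives $10\epsilon n=P_p$. ∎

**Lemma A.2.** *We have $\gamma\le\sqrt{2nE}/(k-1)$ and $\gamma\le1440\sqrt{\chi E}$.*

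*Proof.* Suppose first that $S$ is optimal. Exchanging $j\in S$ for $x\notin S$ cannot lower the cost, so

$$\mathrm{gain}(j\mid S\setminus j)\ge\mathrm{gain}(x\mid S\setminus j)\ge\mathrm{gain}(x\mid S).$$

Adding the elements of $S\setminus U$ one at a time therefore gives

$$(k-|U|)\gamma\le\mathrm{cost}(U)-\mathrm{cost}(S)\qquad(\emptyset\ne U\subseteq S). \tag{5}$$

In particular, $(k-t)\gamma\le P_t$ for $1\le t\le k$.

Suppose next that $S$ is greedy, with prefixes $S_t$. Let $X_t=\mathrm{cost}(S_t)-\mathrm{cost}(S)$. Every addition gains at least $\gamma$, so

$$(k-t)\gamma\le X_t. \tag{6}$$

We claim that $X_t\le4P_t$. This holds for $t=1$ because $S_1$ is the best singleton. For $t<k$, the usual submodularity argument [14] gives

$$X_t-P_p\le\mathrm{cost}(S_t)-\mathrm{cost}(S_t\cup U_p)\le p(X_t-X_{t+1}).$$

Take $p=\lceil t/2\rceil$, so that $P_p\le2P_t$. By induction,

$$X_{t+1}\le(1-1/p)4P_t+2P_t/p\le\frac{4t}{t+1}P_t\le4P_{t+1}.$$

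In both cases, taking $t=\lfloor k/2\rfloor\ge k/3$ yields $\gamma\le8P_t/k\le1440\sqrt{\chi E}$.

Finally, (5) or (6) gives $(k-1)\gamma\le\mathrm{cost}(\{j\})-\mathrm{cost}(S)$ for every $j\in S$. Average over $j$ with weights $w_j/n$, and use (4) and Cauchy–Schwarz:

$$(k-1)\gamma\le\frac1n\sum_{j,l}w_jw_l\|r_j-r_l\|\le\Big(\sum_{j,l}w_jw_l\|r_j-r_l\|^2\Big)^{1/2}\le\sqrt{2nE}.\qquad∎$$

**Lemma A.3.** *For $0<\epsilon\le1$, we have $Q\le\epsilon^2\|r\|^2+4(9/\epsilon)^d\gamma^2$.*

*Proof.* Indices with $\delta_i\le\epsilon\|r_i\|$ contribute at most $\epsilon^2\|r\|^2$. Split the others into classes $I_t$ on which $t<\delta_i\le2t$, for $t=\gamma/2,\gamma/4,\dots$.

The points of $I_t$ lie in a ball of radius $2t/\epsilon$. A maximal subset of them with pairwise distances greater than $t/2$ has at most $(9/\epsilon)^d$ elements. Each $i\in I_t$ is within $t/2$ of some element $x$ of this subset, and so contributes at least $\delta_i/2$ to $\mathrm{gain}(x\mid S)\le\gamma$. Hence

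$$\sum_{i\in I_t}\delta_i^2\le2t\sum_{i\in I_t}\delta_i\le4t\gamma(9/\epsilon)^d.$$

Summing over $t$ proves the lemma. ∎

**Completing the proof.** We first show that $E\le25\|r\|^2$. Suppose $r_j$ minimizes the sum of distances among the points indexed by $U$. Comparing it with the point of smallest norm gives

$$|U|\,\|r_j\|\le\sum_{i\in U}\big(\|r_i\|+\|r_i-r_j\|\big)\le3\sum_{i\in U}\|r_i\|,$$

and hence $|U|\|r_j\|^2\le9\sum_{i\in U}\|r_i\|^2$. For optimal $S$, apply this in each cluster to get $E\le9\|r\|^2$. For greedy $S$, apply it to the first medoid $j$ with $U=V$. Since $\|r_{\pi(i)}\|\le2\|r_i\|+\|r_j\|$, we get $\sqrt E\le5\|r\|$.

Next, $Q\le(n-k)\gamma^2$. With (3) and Lemma A.2, this gives the second expression in $\Delta$.

For the remaining bounds, (3) and Lemmas A.2 and A.3 give

$$\big|\|r\|-\sqrt E\big|\le\epsilon\|r\|+2880\,(9/\epsilon)^{d/2}\sqrt{\chi E}.$$

If $\chi^{1/(d+2)}\le1/2$, take $\epsilon=\chi^{1/(d+2)}$. The right side becomes $\epsilon\big(\|r\|+2880\cdot3^d\sqrt E\big)$. Rearranging gives $\|r\|^2\le(1+O_d(\epsilon))E$. Using $\sqrt E\le5\|r\|$ also gives $E\le(1+O_d(\epsilon))\|r\|^2$.

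Otherwise take $\epsilon=1/2$, which gives $\|r\|^2\le O_d(\chi)E$. In this case the bound involving $\Delta'$ follows from $25\le1+48\chi^{1/(d+2)}$. ∎

### A.2 Proof of Theorem 4.2

Let $s_\tau=\|W^\tau-W^*\|$ and $E_\tau=\langle D^\tau r^\tau,r^\tau\rangle$. We have $r^\tau=J(W^\tau-W^*)$ and $\|J^\top D^\tau r^\tau\|^2\le\beta^2E_\tau$. Expanding (1) gives

$$2\kappa\eta E_\tau\le s_\tau^2-s_{\tau+1}^2\le2\eta E_\tau. \tag{7}$$

The vector $W^\tau-W^*$ lies in the row space of $J$, so $E_\tau\ge\|r^\tau\|^2/\Delta\ge\alpha^2s_\tau^2/\Delta$. This proves the rate. Summing (7) and using (2),

$$\frac{s_0^2}{2\eta\Delta'}\le\sum_\tau\|r^\tau\|^2\le\frac{\Delta s_0^2}{2\kappa\eta}.$$

Gradient descent satisfies the same bounds with $\Delta=\Delta'=1$, and dividing gives the bounds on the delay.

For either method, $\eta J^\top\sum_\tau D^\tau r^\tau=W^0-W^*$. The last assertion follows because $J^\top$ is injective. ∎

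### A.3 Proof of Theorem 4.3

Let $\mathcal B$ be the ball in the statement, and let $Z$ be the set of zeros of $r$ in $\mathcal B$. Suppose that the closed ball of radius $\|r(W)\|/\alpha$ around $W$ lies in the interior of $\mathcal B$. Then

$$\mathrm{dist}(W,Z)\le\|r(W)\|/\alpha. \tag{8}$$

Indeed, the solution of $\dot Y=-J(Y)^\dagger r(W)$ with $Y(0)=W$ has speed at most $\|r(W)\|/\alpha$. It therefore exists on $[0,1]$, and it satisfies $r(Y(t))=(1-t)r(W)$.

Put $s_\tau=\mathrm{dist}(W^\tau,Z)$ and $K=4\beta\sqrt\Delta/\alpha$. We prove by induction that

$$s_\tau\le\rho,\qquad\|W^\tau-W^0\|\le K(\rho-s_\tau).$$

The case $\tau=0$ follows from (8). At step $\tau$, the closed ball of radius $\rho$ around $W^\tau$ lies in the interior of $\mathcal B$. Thus $s_\tau\le\|r^\tau\|/\alpha$. This follows from (8) if $\|r^\tau\|/\alpha\le\rho$, and from $s_\tau\le\rho$ otherwise.

Let $\bar W\in Z$ be nearest to $W^\tau$. Taylor's theorem gives $J(W^\tau)(W^\tau-\bar W)=r^\tau+\zeta$ with $\|\zeta_i\|\le Ls_\tau^2/2$. The weights sum to $n$, so by (2),

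$$\|(D^\tau)^{1/2}\zeta\|\le\frac{\sqrt n\,L\rho\,\|r^\tau\|}{2\alpha}\le\frac\xi2\sqrt{E_\tau}.$$

Expanding $\|W^{\tau+1}-\bar W\|^2$ now gives

$$s_{\tau+1}^2\le s_\tau^2-\eta(2-\xi-\eta\beta^2)E_\tau\le s_\tau^2-\eta E_\tau/2. \tag{9}$$

If $s_\tau=0$, the iteration has stopped. Otherwise, using $\sqrt{E_\tau}\ge\alpha s_\tau/\sqrt\Delta$,

$$s_\tau-s_{\tau+1}\ge\frac{\eta E_\tau}{4s_\tau}\ge\frac{\eta\beta\sqrt{E_\tau}}{K}\ge\frac{\|W^{\tau+1}-W^\tau\|}{K}.$$

This closes the induction and shows that the path has finite length. The stated rate follows from (9), $E_\tau\ge\alpha^2s_\tau^2/\Delta$ and $\|r^\tau\|\le\beta s_\tau$. Summing (9) gives

$$\eta\sum_\tau\|r^\tau\|^2\le\frac{\Delta s_0^2}{2-\xi-\eta\beta^2}.$$

The argument so far applies to gradient descent as well. For that method, take instead $\bar W\in Z$ nearest to $W^{\tau+1}$. Then $\|W^\tau-\bar W\|\le s_{\tau+1}+\eta\beta^2s_\tau\le2s_\tau$. The Taylor remainder now has norm at most $2\sqrt nLs_\tau^2\le2\xi\|r^\tau\|$. Consequently,

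$$s_\tau^2\le\|W^\tau-\bar W\|^2\le s_{\tau+1}^2+2\eta(1+2\xi)\|r^\tau\|^2.$$

Thus gradient descent has $\eta\sum_\tau\|r^\tau\|^2\ge s_0^2/(2+4\xi)$, which proves the bound on the delay. ∎

### A.4 Proof of Corollary 4.4

The preceding proofs use the selection rule only through (2) and $\sum_jw_j=n$. For part 1, sum (2) over the parts. For part 2, apply the dimension-free bound of Theorem 4.1 to the vectors $J_i^\top r_i$, whose norms lie between $a\|r_i\|$ and $b\|r_i\|$.

For part 3, the mixed examples are fitted by $W^*$, and their Jacobian rows lie in the row space of $J$. So (7) holds with $2\kappa\ge1$ and with $E_\tau$ computed from the mixed residuals. A variable $t\sim\mathrm{Beta}(a,a)$ has mean $1/2$ and variance $1/(8a+4)$, so

$$\mathbb E\|tr_i+(1-t)r_j\|^2=\frac{\|r_i+r_j\|^2}4+\frac{\|r_i-r_j\|^2}{8a+4}\ge\frac{\|r_i\|^2+\|r_j\|^2}{4a+2}.$$

Average over $i$, multiply by $w_j$ and sum over clusters. This gives $\mathbb E[E_\tau\mid W^\tau]\ge\|r^\tau\|^2/(4a+2)$, and the rate follows.

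For part 4 we use a standard comparator argument, as in [5]. Now $r_i=\mathrm{softmax}(J_iW)-y_i$. Let $p_i$ be the probability given to the observed label and $\ell_i=-\log p_i$. Pinsker's inequality gives $\ell_i\ge2(1-p_i)^2\ge\|r_i\|^2$. The vector $U=\log(ndM)J^\dagger y$ satisfies $\ell_i(U)\le1/(nM)$ and $\|U\|^2\le n\log^2(ndM)/\alpha^2$. By convexity,

$$\|W^{\tau+1}-U\|^2\le\|W^\tau-U\|^2-\eta E_\tau+2\eta/M.$$

Hence $\sum_{\tau<M}\|r^\tau\|^2\le\Delta(2+\|U\|^2/\eta)$. Each disagreement has $p_i\le1/2$, and so contributes at least $1/4$ to this sum. ∎

### A.5 Proof of Theorem 5.1

We identify the medoids of a family of residual configurations, and then build a linear model whose training cycles through them.

**The configurations.** Let $e$ be the first coordinate vector of $\mathbb R^d$, and put $v_0=0$ and $v_1=-e$. If $k=2$, put $\omega=0$.

If $k\ge3$, put $R=4k^{1/d}$, $\omega=2R+8$ and $v_2=\omega e$. Choose $v_3,\dots,v_{k-1}$ at pairwise distances at least $4$ in the ball of radius $R$ around $(R+4)e$. This is possible because a maximal such set has at least $(R/4)^d=k$ points. The vectors $v_2,\dots,v_{k-1}$ are then $4$-separated, with first coordinates at least $4$ and norms at most $16k^{1/d}$. Among them, $v_2$ has the strictly largest first coordinate.

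Let $h=\lfloor n/(8k)\rfloor$ and $H=h+1+\omega$. The data consist of two examples named $+$ and $-$, groups $G_1,\dots,G_{k-1}$ of size $h$, and a group $G_0$ containing all other examples. The smallest index in a group is its *leader*. For $u\in[1/20,1/5]$, consider the residuals

$$r_i=zv_j\quad(i\in G_j),\qquad r_\pm=(u\pm1)e,\qquad z=16u/H. \tag{10}$$

For a large enough absolute constant $C$, we have $|G_0|>n/2\ge4h$ and $h/H\ge7/8$, and all groups lie within $1/100$ of the origin.

**Lemma A.4.** *For either selection rule, the medoids of (10) are as follows.*

* *(A) If $u>1/15$, they are the $k$ leaders. The weights are $h+1$ on $G_1$ and on $G_2$ (if present), and $h$ on $G_j$ for $j\ge3$.*
* *(B) If $u<1/15$, the example $+$ replaces the leader of $G_1$. The weights are $1$ on $+$, and $h$ on $G_j$ for $j\ge2$.*

*The remaining weight is on $G_0$. For each $u\ne1/15$, the conclusion persists under sufficiently small perturbations of the $k+2$ locations.*

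*Proof.* Note that $4hz\ge56u>2$. The greedy rule starts in $G_0$, which holds a strict majority. Suppose that so far it has selected only from $G_0$ and from groups with $j\ge2$. Then:

* an unselected group with $j\ge2$ has gain at least $4hz$;
* $G_1$ has gain $(h+1)z$, since it helps only itself and the example $-$;
* the examples $\pm$ help only themselves, and have gains at most $1\pm u$.

So the next $k-2$ choices are the leaders of $G_2,\dots,G_{k-1}$.

An optimal set also meets each of $G_0,G_2,\dots,G_{k-1}$. Omitting one of these groups costs at least $4hz>2$, whereas the set of all leaders costs at most $2$.

For the last medoid, the gains of $G_1$, $+$ and $-$ are respectively

$$(h+1)z,\qquad1+u-\omega z,\qquad1-u.$$

The second exceeds the third because $\omega/H<1/8$. The first minus the second equals $15u-1$. This determines the set.

In case (A), the example $-$ is assigned to $G_1$, and $+$ is assigned to $G_2$, or to $G_0$ when $k=2$. In case (B), both $-$ and $G_1$ are assigned to $G_0$. All comparisons used between distinct locations are strict, which gives stability under perturbation. ∎

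**The model.** Put $a=1/\sqrt5$, $b_j=16av_j/H$ and $b_\pm=ae$. The parameters are a scalar $p$ and one vector $q_i\in\mathbb R^d$ per example. We use the index $j$ for the leader of $G_j$. For a small $\lambda>0$, define

$$f_i=b_ip+\sqrt\lambda\,q_i\qquad\text{for leaders and for }i=\pm,$$

$$f_i=b_jp+\sqrt\lambda\,q_j+\sqrt{n\lambda}\,q_i\qquad\text{for the other }i\in G_j.$$

All true labels are $0$. The only corrupted labels are $y_\pm=\mp e$.

For any vectors $c_i\in\mathbb R^d$, with sums taken over the non-leaders of $G_j$,

$$\|c_j\|^2+\sum_i\|c_i\|^2\le2\Big\|c_j+\sum_ic_i\Big\|^2+2n\sum_i\|c_i\|^2.$$

Applied to the $q$-coordinates of $J^\top c$, this shows that $JJ^\top\succeq(\lambda/2)I$.

Let $\sigma$ and $\sigma'$ be the values of $\sum_{j=0}^{k-1}w_j\|b_j\|^2$ in cases (A) and (B). Then

$$0\le\sigma'<\sigma=O(k^{1+2/d}/h)=O(1/\chi),$$

with absolute constants. We may therefore assume $\sigma\le1/20$. At $\lambda=0$, the squared norms of $J$ and of its two weighted versions are at most $2/5+\sigma$, $\sigma$ and $1/5+\sigma'$. The last bound is unchanged if $-$ is selected in place of $+$. So for small $\lambda$ we may take $\beta^2=1/2$ and $\eta=1$, provided that only these selections occur.

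Initialize $q_i=0$ for non-leaders. As long as no non-leader is selected, these parameters stay zero and each group has a common residual. For leaders and for $i=\pm$, put $o_i=\sqrt\lambda q_i-y_i$, so that $r_i=b_ip+o_i$. With fixed weights, a step is the linear map

$$p\leftarrow p-\sum_iw_i\langle b_i,r_i\rangle,\qquad o_i\leftarrow o_i-\lambda w_ir_i. \tag{11}$$

We restrict to the invariant subspace on which $o_+$ and $o_-$ are multiples of $e$. Let $A_\lambda$ and $B_\lambda$ be the map (11) with the weights of (A) and (B). Define the involution

$$F(p,(o_j),o_+,o_-)=(-p,(-o_j),-o_-,-o_+).$$

It negates all residuals and exchanges the two corrupted examples. On the configurations of Lemma A.4, selection and the resulting update commute with $F$ and with positive scaling.

**An exact cycle at $\lambda=0$.** Take $o_j=0$, $o_\pm=\pm e$ and $u=ap$, so that the residuals are (10). The maps $A_0$ and $B_0$ fix all offsets $o_i$, and act on $u$ by

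$$u\mapsto(1-\sigma)u,\qquad u\mapsto(4/5-\sigma')u-1/5.$$

Let $\phi(t)=t/(5+(4-5\sigma')t)$, and let $N$ be the least integer $N\ge0$ with $\phi((1-\sigma)^N)<1/15$. Put $\theta=(1-\sigma)^N$. Since $\phi(\theta)\ge\theta/9$, we have $1-N\sigma\le\theta<3/5$. Hence

$$N>2/(5\sigma)=\Omega(\chi). \tag{12}$$

Set $u_0=1/(5+(4-5\sigma')\theta)$ and $u_\tau=(1-\sigma)^\tau u_0$. Then

$$u_0\le\frac15,\qquad u_{N-1}>\phi\big((1-\sigma)^{N-1}\big)\ge\frac1{15},\qquad\frac1{20}<u_N=\phi(\theta)<\frac1{15}.$$

The algorithm thus takes $N$ steps of type (A), followed by one of type (B). The last step sends $u_N$ to $(4/5-\sigma')u_N-1/5=-u_0$. So the initial state $X_0$ is a fixed vector of $\Pi_0$, where

$$\Pi_\lambda=FB_\lambda A_\lambda^N.$$

**Persistence for $\lambda>0$.** The matrix $\Pi_0$ is block triangular. Its diagonal blocks are $-(4/5-\sigma')\theta$ on $p$, $-I$ on the group offsets, and the map $(o_+,o_-)\mapsto(-o_-,-o_+)$, whose eigenvalues are $1$ and $-1$. Hence $1$ is an algebraically simple eigenvalue of $\Pi_0$.

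A simple real eigenvalue of a real matrix, together with a normalized eigenvector, stays real and varies continuously under small real perturbations [6]. We obtain $\Pi_\lambda X_\lambda=\mu X_\lambda$, normalized by $o_+=e$, with $\mu\to1$ and $X_\lambda\to X_0$ as $\lambda\to0$.

Fix a small $\lambda>0$ and initialize at $X_\lambda$. This is possible by taking $q_i=(o_i+y_i)/\sqrt\lambda$ for leaders and for $\pm$. By Lemma A.4, the first $N+1$ selections are the same as for $X_0$, and they lead to the state $\mu FX_\lambda$. By symmetry and scaling, each later block of $N+1$ iterates is the image of the preceding block under $\mu F$. In particular, only the selections assumed above ever occur.

In the first block, $o_-$ is unchanged. The offset $o_+$ changes once, from $e$ to $(1-\lambda t)e$, where $t\to1+u_N$ as $\lambda\to0$. The two corresponding coordinates of the eigenvector equation give $o_-=-\mu e$ and

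$$\mu^2=1-\lambda t\ge1-2\lambda.$$

**The delay.** For small $\lambda$, both corrupted residuals have norm at least $3/4$ throughout the first block, and $\|r^0\|^2\le3$. Therefore, for every $\tau$,

$$\|r_\pm^\tau\|^2\ge\frac9{16}(1-2\lambda)^{\lfloor\tau/(N+1)\rfloor}. \tag{13}$$

Summing over $\tau$ gives $T\ge(N+1)/(6\lambda)$.

Gradient descent contracts the residual by a factor of at most $1-\lambda/2$ per step, so $T_{\rm GD}\le2/\lambda$. Thus $T/T_{\rm GD}\ge(N+1)/12=\Omega(\chi)$ by (12).

Finally, (13) gives $\|r_\pm^\tau\|\ge1/2$ for all $\tau\le(N+1)/(4\lambda)$, and this horizon is at least $(N+1)T_{\rm GD}/8$. ∎
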